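\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{Mode Estimation with Limited Reuse of Samples:\\ A Quasi-Polynomial Lower Bound for Pairwise Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shah, Choudhury, Karamchandani and Gopalan showed that the mode of a distribution on $k$ values can be found with a number of pairwise equality queries that is polynomial in $k$ and $1/\Delta$, where $\Delta$ is the gap between the two largest probabilities. Their algorithm may compare one sample with about $k$ others. We determine how far this reuse can be reduced. Suppose that each sample may enter at most $d\ge3$ queries, and let $p_1$ be the mass of the mode. Their guarantee can be kept with $d=O(1/p_1)$. For $d\le 1/(8p_1)$ we prove a lower bound at every distribution, valid even if the distribution is known, and we give a nearly matching algorithm. For nearly uniform distributions and small error probability $\delta$, the optimal number of queries is $2^{L^2/2+L\log_2L\pm O(L)}\Delta^{-2}\log(1/\delta)$, where $L=\log_2(k/d)$. In particular, polynomially many queries suffice for these distributions only if $d\ge k/2^{O(\sqrt{\log k})}$, and this threshold is attained.
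\end{abstract}

\section{Introduction}

A learner who can only test two samples for equality must use samples repeatedly, since a single comparison says little about either of them. We study how much repetition is needed to find the most likely value of a distribution. The setting is the pairwise query model of Shah, Choudhury, Karamchandani and Gopalan~\cite{SCKG}. Samples are drawn independently from a distribution with masses $p_1>p_2\ge\dots\ge p_k$, and the learner must point to a sample of the mode with probability $1-\delta$. Up to logarithmic factors, the algorithm of~\cite{SCKG} makes $\sum_{i\ge2}p_1/(p_1-p_i)^2$ queries. It compares each new sample with a member of every surviving bin until it finds a match, so one sample may be used about $k$ times. We call the largest number of queries that involve a single sample the \emph{load}.

Load matters in the application that motivates~\cite{SCKG}, which is to find the largest cluster in a population. A comparison may consume part of a specimen, expose a private record to one more annotator, or require two agents to meet. The population can then be practically unlimited while each member is available only a few times. One might expect to make up for this at a modest price, because samples that are known to be equal can stand in for each other. We show that the price is superpolynomial.

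Our contributions are as follows, with $\Delta=p_1-p_2$. (a) The query bound of~\cite{SCKG} can be achieved, up to a constant factor, with load $O(1/p_1)$ (Theorem~\ref{thm:large}). (b) Our main result is a lower bound for every distribution and every load $3\le d\le1/(8p_1)$ (Theorem~\ref{thm:lb}). It is governed by a product of the power sums of the distribution at orders $2,4,8,\dots$, and it holds for arbitrary adaptive randomized algorithms. (c) We give an estimator that does not know the distribution and whose cost is governed by the same product (Theorems~\ref{thm:true} and~\ref{thm:ub}). (d) We evaluate the bounds on two families. For nearly uniform distributions and small $\delta$, the optimal query complexity is
\[
2^{\frac12L^2+L\log_2L\pm O(L)}\;\frac{\log(1/\delta)}{\Delta^2},\qquad L=\log_2\frac kd .
\]
At constant load, an algorithm that makes $k^{0.49\log_2k}$ queries succeeds on these distributions with probability $O(1/k)$, the same order as a blind guess. Even when the mode is twice as likely as each other value, the optimal complexity at constant load is $k^{\log_2\log_2k\pm O(1)}$.

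\subsection{Related Work}

The pairwise lower bound in~\cite[Theorem 6]{SCKG} is $\frac{p_1}{2\Delta^2}\log\frac1{2.4\delta}$. It is obtained by simulating one comparison with two queries that reveal values, and the same reduction is used for heavy hitters in~\cite{SRK}. This reduction cannot detect the effect of load, because a revealed value never needs to be queried again. Later work on mode estimation treats revealed values~\cite{Jain} and subset membership queries~\cite{ACP}. For the plurality problem on $n$ given balls with $k$ colours, Kr\'al', Sgall and Tich\'y~\cite{KST} prove a randomized lower bound of $\Omega(kn)$ comparisons. All of these bounds are polynomial, and none of them limits the load. We know of no earlier trade-off between load and query complexity for mode estimation.

The closest model is that of Devanny, Goodrich and Jetviroj~\cite{DGJ}, who sort $n$ items into $k$ classes using rounds of disjoint comparisons, so that the number of rounds bounds the load. They use $O(k\log n)$ rounds, or $O(1)$ rounds if every class has linear size. Our Lemma~\ref{lem:census} takes two ideas from them, the merging of sorted blocks and the use of a large cluster to classify the other items, and adds pruning in the style of Misra and Gries~\cite{MG}. Rounds without a load limit are studied in~\cite{BMS,CDS}.

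The source of the quasi-polynomial cost has a precedent in quantum computing. Barrett and Kok~\cite{BK} and Duan and Raussendorf~\cite{DR} build cluster states from gates that succeed with a small probability $q$. They first pay heavily to reach a critical size, after which growth is cheap. In~\cite{DR} the first phase is repeated doubling and costs $(1/q)^{O(\log(1/q))}$, and our Algorithm~\ref{alg:small} follows this plan. Gross, Kieling and Eisert~\cite{GKE} bound the yield of all strategies for $q=1/2$. In those problems the attempts are independent and a large state is the stated goal. Here the answers are dependent, negative answers carry information, and we have to prove that an estimator must build anything large at all. The fact that repeated values favour the mode is classical; see~\cite{Dejavu} for a recent use and for references. The last step of our lower bound is a change of measure as in~\cite{KCG,SCKG}, applied to a Kempe chain of the query graph.

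\section{Problem formulation}

Let $X_1,X_2,\dots$ be independent samples from a distribution $\cP$ on $\{1,\dots,k\}$, $k\ge2$, with $p_1>p_2\ge\dots\ge p_k$. Write $\Delta_i=p_1-p_i$ and $\Delta=\Delta_2$. We use the query model QM2 of~\cite{SCKG}: a query is a pair of distinct indices $(u,v)$, and the oracle says whether $X_u=X_v$. Any pair may be queried at any time. Our lower bound therefore also covers the protocol of~\cite{SCKG} in which every query involves the newest sample, while our algorithms make use of the extra freedom.

Values are never revealed, so an algorithm outputs an index $\hat u$, and it is correct if $X_{\hat u}=1$. It is a \emph{$\delta$-true mode estimator} if, for every such $\cP$, it stops and is correct with probability at least $1-\delta$. We write $Q$ for its number of queries. It has \emph{load $d$} if no index appears in more than $d$ queries, and we always assume $d\ge3$. We think of each sample as having $d$ \emph{slots}, one of which is spent by each query that involves it. A \emph{bin} is a set of samples known to be equal. A comparison with a bin can use a free slot of any member.

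Our bounds are stated in terms of
\[
N(s)=\sum_{i=1}^k\Big(\frac{p_i}{p_1}\Big)^{s},\qquad x_j=\frac{N(2^j)}{d\,2^j},\qquad J=\#\{j\ge0:x_j>1\},\qquad \Psi=\prod_{j=1}^{J-1}x_j .
\]
Given that $s$ samples are equal, their common value is the mode with probability $1/N(s)$. A bin of $2^j$ samples of the mode has at most $d2^j$ slots, so it finds a matching bin of its own size with probability roughly $1/x_j$. Thus $J$ is the number of doublings that are likely to fail. Since $N$ is nonincreasing and $1\le N\le k$,
\begin{equation}\label{eq:x}
x_0=\frac1{dp_1},\qquad x_{j+1}\le\frac{x_j}2,\qquad J\le\log_2k,\qquad \Psi\ge2^{(J-1)(J-2)/2}\ \text{ if }J\ge1 .
\end{equation}
Logarithms without a base are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\section{Mode estimation with load $O(1/p_1)$}

We first show that the guarantee of~\cite{SCKG} needs no more than this load.

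\subsection{Algorithm}

Both of our estimators use the following deterministic subroutine, which is given in Appendix~\ref{app:census}. Its cost per bin does not depend on the number of bins.

\begin{lemma}[Census]\label{lem:census}
Let $h\ge1$ be an integer. Given $n$ disjoint bins, one can spend at most $12h$ slots of each bin and report, for every value held by at least $7n/h$ bins, the exact class of bins holding that value.
\end{lemma}

\begin{algorithm}[h]
\caption{Mode estimation with load $O(1/p_1)$}\label{alg:large}
\begin{algorithmic}[1]
\STATE Round $r=1,2,\dots$ uses a batch of $n_r=2^r\lceil\log(4kr^2/\delta)\rceil$ fresh samples. The \emph{score} of a class is the square root of its frequency in the batch. Let $\omega_r=2^{-r/2}$.
\STATE In each round run the census with $h=2^r$, until some class has score at least $7\omega_r$. In that round, the classes whose score is within $2\omega_r$ of the best become the survivors.
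\STATE In each later round compare every fresh sample with every survivor. Spread the comparisons evenly over the survivor's members in the previous batch. Keep the survivors whose score is within $2\omega_r$ of the best survivor's score.
\STATE When one survivor remains, output one of its members.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:large}
With probability at least $1-\delta$, Algorithm~\ref{alg:large} is correct, uses no sample more than $1664/p_1$ times, and satisfies
\[
Q\le C\sum_{2\le i\le\min\{k,\,8/p_1\}}\frac{p_1}{\Delta_i^2}\log\frac{k\log(e/\Delta_i)}{\delta}.
\]
\end{theorem}

The right side is at most a constant times the bound in~\cite[Theorem 5]{SCKG}.

\begin{proof}
By Lemma~\ref{lem:conc} in Appendix~\ref{app:conc} and a union bound, with probability at least $1-\delta$ the score of every value $i$ in every round $r$ is within $\omega_r$ of $\sqrt{p_i}$. We work on this event. The census finds all classes of score at least $3\omega_r$, and the score of value $1$ is always within $2\omega_r$ of the best. So value $1$ always survives.

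Line 2 ends at the latest when $\sqrt{p_1}\ge8\omega_r$, so its final $h$ is at most $128/p_1$. Each survivor $i$ has $p_i\ge16/h$, which gives $i\le h/16\le8/p_1$. Its frequency is at least $9/h$ in that batch and all later ones. Since $n_{r+1}\le4n_r$, a sample represents its class at most $h$ times. The load is therefore at most $13h$.

Line 2 makes $O(p_1^{-2}\log(k/\delta))$ queries. This is within the stated bound, whose sum has at least $1/(2p_1)$ terms, each at least $p_1^{-1}\log(k/\delta)$. A survivor $i\ne1$ is removed once $4\omega_r<\sqrt{p_1}-\sqrt{p_i}$, for which $2^r>64p_1/\Delta_i^2$ suffices. Summing $n_r$ up to that round gives the $i$th term. Value $1$ costs no more than its last competitor.
\end{proof}

\section{Mode estimation with small load}

We now fix the load $d$. If $dp_1$ is small, a bin that looks for matches among fresh samples spends slots faster than it gains them, and Algorithm~\ref{alg:large} cannot be run.

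\subsection{Algorithm}

Algorithm~\ref{alg:small} doubles the size of its bins $\ell$ times, discarding most of them at each level, and then takes a census. Each level spends only about a $1/\ell$ fraction of the slots, up to a constant factor, so that a constant fraction remains at the end. The right depth depends on $\cP$, so all depths are tried. Let $\eta=2^{-15}$.

\begin{algorithm}[h]
\caption{Mode estimation with load $d$}\label{alg:small}
\begin{algorithmic}[1]
\FOR{phase $r=1,2,\dots$ and, within it, depth $\ell=0,\dots,r-1$}
\STATE Start a \emph{trial} with $\lambda_r=\log(8kr^4/\delta)$ and $2^{r-\ell}$ fresh samples as the bins of level $0$.
\FOR{$j=0,\dots,\ell-1$}
\STATE Order the level-$j$ bins uniformly at random. Cut them into groups of $m_j=2+\lfloor\eta d2^j/\ell\rfloor$ bins, and discard the remainder.
\STATE Compare all pairs of bins in each group. Unite each class of two or more equal bins in a group into one bin of level $j+1$. Discard the other bins.
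\ENDFOR
\STATE Let $n_\ell$ be the number of level-$\ell$ bins and $h=\lfloor d2^\ell/48\rfloor$. If both are positive, run the census on these bins.
\STATE If a class is reported, let $A$ be the largest reported size. Let $A'$ be the maximum of $7n_\ell/h$ and the sizes of the other reported classes. If $\sqrt A-\sqrt{A'}>3^{\ell+1}\sqrt{\lambda_r}$, stop and output a sample from the largest class.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The bins of a level are not independent, so we follow the number of bins of each value.

\begin{lemma}\label{lem:level}
Suppose that a level has $n$ bins and group size $m$, and that $a$ of the bins hold a given value. The number of bins of this value at the next level is a sum of negatively associated indicators. Its mean $\mu(a)$ depends only on $a,n,m$, and satisfies the following for $0\le b\le a$.
\begin{enumerate}
\item[(i)] $0\le\sqrt{\mu(a)}-\sqrt{\mu(b)}\le3(\sqrt a-\sqrt b)$.
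\item[(ii)] If $a\ge4$ and $\phi:=(m-2)a/n\le1/4$, then with $y=b/a$,
\[
\mu(a)\ge\frac{(m-1)a^2}{8n},\qquad y^2-\frac1a\le\frac{\mu(b)}{\mu(a)}\le\min\{y,\,(1+2\phi)y^2\}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:ub}. In a given trial, let $n_j$ be the number of level-$j$ bins, let $a_{j,i}$ be the number with value $i$, and let $\mu_j$ be the function $\mu$ of that level. Let $\mathcal E(\lambda)$ be the event that, for all $i$ and all $j<\ell$,
\[
\big|\sqrt{a_{0,i}}-\sqrt{n_0p_i}\big|\le\sqrt\lambda,\qquad\Big|\sqrt{a_{j+1,i}}-\sqrt{\mu_j(a_{j,i})}\Big|\le\sqrt\lambda .
\]
Applying Lemma~\ref{lem:conc} at each level, conditionally on the previous one, gives
\begin{equation}\label{eq:good}
\Prob[\mathcal E(\lambda)]\ge1-2k(\ell+1)e^{-\lambda}.
\end{equation}

\begin{theorem}\label{thm:true}
Algorithm~\ref{alg:small} has load $d$ and is a $\delta$-true mode estimator.
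\end{theorem}

\begin{proof}
A level-$j$ bin has at least $f_j$ free slots, where $f_0=d$ and $f_{j+1}=2(f_j-m_j+1)$. For $j\le\ell$,
\[
\frac{f_j-2}{2^j}=d-2-\sum_{t<j}\frac{m_t-2}{2^t}\ge d-2-\eta d\ge\frac d4 .
\]
So $f_j\ge m_j-1$ for $j<\ell$ and $f_\ell\ge12h$, and every comparison can be made.

Consider a trial on the event $\mathcal E(\lambda_r)$, and put $b_j=\max_i(\sqrt{a_{j,i}}-\sqrt{a_{j,1}})\ge0$. Then $b_0\le2\sqrt{\lambda_r}$, and Lemma~\ref{lem:level}(i) gives $b_{j+1}\le3b_j+2\sqrt{\lambda_r}$. Hence $b_\ell<3^{\ell+1}\sqrt{\lambda_r}$. If the largest reported class has value $i\ne1$, then $A=a_{\ell,i}$ and $A'\ge a_{\ell,1}$, so the trial does not stop. By~\eqref{eq:good}, the probability of a wrong output is at most $\sum_r2kr^2e^{-\lambda_r}<\delta$. Lemma~\ref{lem:eff} below shows that the algorithm stops almost surely.
\end{proof}

\subsection{Query Complexity Upper bound}

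Let $\ell$ be the least $j\ge0$ with $x_j\le2^{-12}$. Put $\epsilon=\Delta/p_1$, $\lambda_*=\log(8k(\ell+1))$ and $g_j=48\ell x_j/\eta$. The next lemma is proved in Appendix~\ref{app:ub}.

\begin{lemma}\label{lem:eff}
The trial of depth $\ell$ in phase $r$ stops with probability at least $3/4$ whenever
\begin{equation}\label{eq:enough}
2^r\ge V\,(\lambda_r\epsilon^{-2}+\lambda_*k^2),\qquad\text{where }V=\frac{800\cdot50^\ell}{p_1}\prod_{j<\ell}g_j .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:ub}
If $dp_1\le1/8$, then Algorithm~\ref{alg:small} satisfies
\[
\E[Q]\le C^J\,J!\;\Psi\left(\frac1{\Delta^2}\log\frac{k\log(1/\Delta)}\delta+k^5\right).
\]
\end{theorem}

\begin{proof}
Let $r_0$ be the first phase that satisfies~\eqref{eq:enough}. All later phases satisfy it too, since $\lambda_{r+1}\le2\lambda_r$. Phase $r$ uses fewer than $2^{r+1}$ samples and hence at most $d2^r$ queries. The phases are independent, so
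\[
\E[Q]\le d2^{r_0+1}+\sum_{t\ge1}4^{-t}d2^{r_0+t}=3d2^{r_0}\le6dV(\lambda_{r_0}\epsilon^{-2}+\lambda_*k^2).
\]
By~\eqref{eq:x} we have $1\le J\le\ell\le J+12$ and $\prod_{j<\ell}x_j\le x_0\Psi$. Therefore $\ell^\ell\le C^JJ!$ and $dV\le C^JJ!\,\Psi/p_1^2$. Also $\log V=O(\log^2k)$, so $r_0=O(\log^2k+\log\frac1{\Delta\delta})$ and $\lambda_{r_0}=O(\log(k\log(1/\Delta)/\delta))$. Finally, $p_1\epsilon=\Delta$ and $\lambda_*k^2/p_1^2=O(k^5)$.
\end{proof}

\subsection{Query Complexity Lower bound}

\begin{theorem}\label{thm:lb}
Let $dp_1\le1/8$ and $\delta\le1/4$. Any algorithm of load $d$ that is correct with probability at least $1-\delta$ under $\cP$ satisfies
\[
\E[Q]\ge c^J\,\Gamma\,\Psi\;\frac{\log(1/2.4\delta)}{p_1\Delta\log(p_1/p_2)},\qquad\text{where }\Gamma=\max\{1,\;dp_1\,J!\}.
\]
If $p_2\ge p_1/2$, the denominator is at most $2\Delta^2$.
\end{theorem}

The algorithm may know $\cP$. It follows that the theorem also covers algorithms whose correctness, load bound and query bound hold together only with probability $1-\delta$, as in Theorem~\ref{thm:large}: halt such an algorithm just before it exceeds either bound.

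For $p_2\ge p_1/2$ and $\delta\to0$, Theorems~\ref{thm:ub} and~\ref{thm:lb} differ by a factor of at most $C^J\min\{J!,1/(dp_1)\}$. By~\eqref{eq:x}, this factor is polynomial in $1/(dp_1)$, and it is $\Psi^{o(1)}$ as $\Psi\to\infty$. So the optimal complexity at high confidence is $\Psi^{1\pm o(1)}\Delta^{-2}\log(1/\delta)$, uniformly over these distributions.

The proof follows certain components of the query graph that the algorithm cannot see. We show that large components are rarely created, and that a correct algorithm must create many of them. We may assume $\E[Q]<\infty$.

\paragraph{Chains.}
Join two indices by an edge once they have been compared, whatever the answer. A \emph{chain} is a connected component of the subgraph induced on $\{u:X_u\in\{1,2\}\}$. We write $K_u$ for the chain containing $u$, if there is one. A query is a \emph{merge} if its endpoints lie in two different chains. It is a \emph{miss of $K$} if one endpoint lies in the chain $K$ and the other has a value outside $\{1,2\}$. The \emph{history} consists of the algorithm's random bits and the answers so far.

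\begin{lemma}\label{lem:switch}
Let $s\ge1$ satisfy $N(s)\ge8ds$. Conditionally on any history, the following hold.
\begin{enumerate}
\item[(i)] A given index $v$ lies in a chain of size at most $s$ with probability at most $4/N(s)$.
\item[(ii)] If the next query is $(u,v)$, then for every nonnegative function $F$ of a set of indices,
\[
\E\big[F(K_u)\,\mathbf 1\{\text{merge},\ |K_v|\le s\}\big]\le\frac4{N(s)}\,\E\big[F(K_u)\,\mathbf 1\{\text{miss of }K_u\}\big],
\]
where the chains are taken just before the query.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B$ be the set of indices connected to $v$ by positive answers, including $v$, and let $b=|B|$. If $v$ lies in a chain, then $B\subseteq K_v$. So we may assume $b\le s$, and in (ii) also $u\notin B$.

Condition further on all samples outside $B$. The common value of $B$ then equals $i$ with probability proportional to $p_i^b$, except that the values of the at most $db$ outside samples compared with $B$ are excluded. Hence
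\[
\frac{\Prob[X_v\in\{1,2\}]}{\Prob[X_v\notin\{1,2\}]}\le\frac2{N(b)-2-db}\le\frac4{N(s)} .
\]
This proves (i). In (ii), both sides vanish under the conditioning unless $X_u\in\{1,2\}$. In that case let $K^-$ be the chain of $u$ in the graph with $B$ deleted, which the conditioning determines. If $X_v\notin\{1,2\}$, then $K_u=K^-$ and the query is a miss of $K_u$. If the query is a merge, then $X_v\in\{1,2\}$ and $B$ is disjoint from $K_u$, so again $K_u=K^-$. The displayed ratio now gives (ii).
\end{proof}

\paragraph{Ranks.}
Fix $\beta\in\{0,1\}$ and an integer $\ell\ge1$; both are chosen at the end of the proof. The \emph{weight} of a chain $K$ is $d|K|$ plus $\beta$ times its number of free slots. In a merge, the \emph{leader} is the chain of larger weight just before the query, with ties broken by the smallest index.

A singleton chain has \emph{rank} $0$. A chain formed by a merge has rank $\ell$ if one of its two parents has rank $\ell$, and otherwise its rank is the leader's rank plus one. Chains of rank $\ell$ are \emph{mature}. A \emph{birth} is a merge of two immature chains into a mature one. Let $M$ be the expected number of births.

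Every earlier chain that meets $K$ is contained in $K$. The weight and rank of $K$ are therefore determined by its index set and the history, so they can be used in the function $F$ of Lemma~\ref{lem:switch}.

If the leader has weight $\rho$, the merged chain has weight at most $2(\rho-\beta)$. Weights do not increase between merges. So a chain of rank $j<\ell$ has weight at most $(1+\beta)d2^j$. Put
\[
s_j=2^j\quad\text{if }\beta=0,\qquad s_j=2^{j+1}-1\quad\text{if }\beta=1 .
\]
The partner of a leader of rank $j<\ell$ is no heavier and has a free slot, so its size is at most $s_j$. Since $s_0=1$ and $s_{j+1}\ge2s_j$, a chain of rank $j<\ell$ also has size at most $s_j$. We write $s=s_{\ell-1}$ and assume
\begin{equation}\label{eq:sub}
N(s)\ge8ds .
\end{equation}
Then Lemma~\ref{lem:switch} applies to each of $s_0,\dots,s_{\ell-1}$.

\begin{lemma}[Births are rare]\label{lem:rare}
\[
M\le\frac{16p_1^2\,\E[Q]}{((\ell-1)!)^\beta}\prod_{j=1}^{\ell-1}\frac{8d2^j}{N(s_j)} .
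\]
\end{lemma}

\begin{proof}
For $1\le j\le\ell$, consider the chains of rank $j$ that are formed from two immature parents. Let $W_j(n)$ be the expected sum of the $n$th powers of their weights at formation. Then $M=W_\ell(0)$.

Such a chain of rank $1$ is formed from two singletons. By both parts of Lemma~\ref{lem:switch}, with size bound $1$, each query merges two singletons with conditional probability at most $(4p_1)^2$. So $W_1(0)\le16p_1^2\E[Q]$.

Now let $1\le j<\ell$. Apply Lemma~\ref{lem:switch}(ii) with size bound $s_j$, taking $F(K)=(2\rho-2\beta)^n$ if $K$ has rank $j$ and weight $\rho$, and $F(K)=0$ for other ranks. Summing over all queries and both orders of their endpoints gives
\[
W_{j+1}(n)\le\frac4{N(s_j)}\,\E\sum_{\text{misses of rank-$j$ chains}}(2\rho-2\beta)^n ,
\]
where $\rho$ is the weight just before the miss.

If $\beta=0$, take $n=0$. A chain of rank $j$ has at most $d2^j$ misses, so $W_{j+1}(0)\le4d2^jW_j(0)/N(s_j)$, and the claim follows.

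If $\beta=1$, each miss lowers the weight of its chain. For a chain formed with weight $\rho_0$, the sum over its misses is thus at most $2^n\sum_{\rho=1}^{\rho_0}(\rho-1)^n\le2^n\rho_0^{n+1}/(n+1)$. Hence
\[
W_{j+1}(n)\le\frac{4\cdot2^n}{(n+1)N(s_j)}\,W_j(n+1).
\]
Use this with $n=\ell-1-j$ for $j=1,\dots,\ell-1$, and finish with $W_1(\ell-1)\le(4d)^{\ell-1}W_1(0)$.
\end{proof}

A correct output lies either in a mature chain, which requires a birth, or in a chain of size at most $s$. So Lemma~\ref{lem:switch}(i), applied to the final history, gives
\begin{equation}\label{eq:guess}
\Prob[X_{\hat u}=1]\le M+\frac4{N(s)} .
\end{equation}
The next lemma shows that one birth is not enough. The number of births must grow with $\log(1/\delta)$ and with the inverse gap.

\begin{lemma}[Many births are needed]\label{lem:many}
Under the assumptions of Theorem~\ref{thm:lb},
\[
M\ge\frac{p_1\log(1/2.4\delta)}{6s^2\,\Delta\log(p_1/p_2)} .
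\]
\end{lemma}

\begin{proof}
By~\eqref{eq:sub} and~\eqref{eq:guess}, $M\ge\frac34-\frac16>\frac12$.

Let $U$ be the union of the mature chains when the algorithm stops, so that $|U|\le2Q$. An immature chain enters $U$ either through a birth or by merging with a mature chain. Mature chains have at most $d|U|$ misses in total. By Lemma~\ref{lem:switch}(ii), the expected number of merges of a mature chain with an immature one is at most $4d\,\E|U|/N(s)$. Therefore
\[
\E|U|\le2sM+\frac{4ds}{N(s)}\,\E|U|\le2sM+\frac12\E|U|,\qquad\text{so}\qquad\E|U|\le4sM .
\]

For a set $K$ of indices, let $D(K)$ be its number of samples of value $1$ minus its number of value $2$. Put $\theta=\frac12\log(p_1/p_2)$. Let $\mathcal G_t$ be the $\sigma$-field generated by the history after $t$ queries and by all the variables $\max\{X_u,2\}$. Given $\mathcal G_t$, the chains are known. The answers determine the values on a chain $K$ up to exchanging $1$ and $2$, and the probabilities of the two possibilities are proportional to $e^{\theta D(K)}$. Thus
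\begin{equation}\label{eq:tanh}
0\le\E[D(K)\mid\mathcal G_t]=|D(K)|\tanh(\theta|D(K)|)\le|K|^2\tanh\theta .
\end{equation}
Whether an immature chain $K$ enters $U$ at query $t+1$ is determined by $\mathcal G_t$. The entering chains partition $U$ and have size at most $s$. Summing~\eqref{eq:tanh} over them gives
\[
\E[D(U)]\le s\tanh\theta\;\E|U|\le4s^2M\tanh\theta .
\]
Let $\hat K$ be the final chain containing $\hat u$, or the empty set if there is none. By~\eqref{eq:tanh} at the stopping time, every mature chain has nonnegative conditional mean imbalance, and an immature $\hat K$ has conditional mean imbalance at most $s^2\tanh\theta$. Since $M>1/2$,
\begin{equation}\label{eq:imb}
\E[D(\hat K)]\le\E[D(U)]+s^2\tanh\theta\le6s^2M\tanh\theta .
\end{equation}

Now exchange the values $1$ and $2$ on $\hat K$. This changes no answer, because every outside neighbour of $\hat K$ has a value greater than $2$. So the exchange preserves $\hat u$ and $\hat K$, and it is an involution of the sample space. Let $\Prob'$ be the image of $\Prob$ under it. Then $\log(d\Prob/d\Prob')=2\theta D(\hat K)$, and $\Prob'[X_{\hat u}=1]=\Prob[X_{\hat u}=2]\le\delta$. The data processing inequality, with the bound $\mathrm{kl}(1-\delta,\delta)\ge\log(1/2.4\delta)$ for binary relative entropy~\cite{KCG}, gives
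\[
2\theta\,\E[D(\hat K)]\ge\log(1/2.4\delta).
\]
Combine this with~\eqref{eq:imb} and $\tanh\theta=\Delta/(p_1+p_2)\le\Delta/p_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $I=\#\{j\ge0:x_j\ge8\}$. By~\eqref{eq:x}, we have $I\ge1$, $J-3\le I\le J$ and $\prod_{j=1}^{I-1}x_j\ge\Psi/8^3$.

The choice $\beta=0$, $\ell=I$ satisfies~\eqref{eq:sub}, and Lemma~\ref{lem:rare} gives $M\le C^Jp_1^2\E[Q]/\Psi$.

If $I\ge2$, the choice $\beta=1$, $\ell=I-1$ also satisfies~\eqref{eq:sub}, because $s<2^{I-1}$. In this case $(\ell-1)!\ge J!/J^5$ and
\[
\prod_{j=1}^{\ell-1}\frac{N(s_j)}{d2^j}\ge\prod_{j=2}^{I-1}x_j\ge\frac{\Psi}{8^3x_1}\ge\frac{dp_1\Psi}{8^3}.
\]
So Lemma~\ref{lem:rare} gives $M\le C^Jp_1^2\E[Q]/(dp_1J!\,\Psi)$. If $I=1$, then $J\le4$ and $\Gamma\le3$, so the first choice is enough.

In every case, one of the two choices has $s\le2^J$ and
\begin{equation}\label{eq:M}
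M\le\frac{C^Jp_1^2\,\E[Q]}{\Gamma\Psi}.
\end{equation}
Together with Lemma~\ref{lem:many}, this proves the bound. The last sentence of the theorem follows from $\log(p_1/p_2)\le\Delta/p_2$.
\end{proof}

\section{Examples}

We first evaluate the bounds on nearly uniform distributions.

\begin{corollary}\label{cor:flat}
Let $3\le d\le k/16$ and $p_k\ge(1-d/k)p_1$. Put $L=\log_2(k/d)$ and $R=2^{L^2/2+L\log_2L}$.
\begin{enumerate}
\item[(i)] For every $\delta\le1/4$, a $\delta$-true mode estimator of load $d$ has $\E[Q]\ge2^{-CL}R\,\Delta^{-2}\log(1/\delta)$. For all sufficiently small $\delta$, Algorithm~\ref{alg:small} has $\E[Q]\le2^{CL}R\,\Delta^{-2}\log(1/\delta)$.
\item[(ii)] An algorithm of load $d$ with $\E[Q]\le2^{-CL}Rk$ is correct with probability at most $17/k$.
\item[(iii)] Let $k\to\infty$ with $\delta=1/4$ and $\Delta\ge k^{-O(1)}$. The optimal expected number of queries at load $d$ is polynomial in $k$ if and only if $d\ge k/2^{O(\sqrt{\log k})}$.
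\end{enumerate}
\end{corollary}

\begin{proof}
We have $1/k\le p_1\le2/k$, so $2^{-L}\le dp_1\le1/8$. For $s\le k/d$ we have $N(s)\ge k(1-d/k)^{k/d}\ge k/4$. Thus $x_j\le2^{L-j}$ for all $j$, and $x_j\ge2^{L-j-2}$ for $j\le L$. It follows that $J=L+O(1)$, that $\log_2\Psi=L^2/2+O(L)$, and that $\log_2J!$ and $\log_2\Gamma$ both equal $L\log_2L+O(L)$. Theorems~\ref{thm:ub} and~\ref{thm:lb} now give (i) and (iii).

Inequalities~\eqref{eq:guess} and~\eqref{eq:M} do not assume correctness. In (ii) they give $M\le1/k$ and a success probability of at most $1/k+4/N(s)$. By~\eqref{eq:sub} we have $s\le k/d$, so $4/N(s)\le16/k$.
\end{proof}

A small relative gap is not needed for a superpolynomial cost. On the next distribution, Theorem~\ref{thm:large} gives $O(k^2\log k)$ queries with load $O(k)$.

\begin{corollary}\label{cor:double}
Let $p_1=2p_2=\dots=2p_k$ and $\delta=1/4$, and fix $d\ge3$. As $k\to\infty$, the optimal expected number of queries at load $d$ is $k^{\log_2\log_2k\pm O(1)}$.
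\end{corollary}

\begin{proof}
Here $N(s)=1+(k-1)2^{-s}$. So $J=\log_2\log_2k+O(1)$, and $\log_2x_j=\log_2k-2^j-j+O(1)$ for $j<J$. Summing gives $\log_2\Psi=(\log_2k)(\log_2\log_2k+O(1))$. All other factors in Theorems~\ref{thm:ub} and~\ref{thm:lb} are $k^{\pm O(1)}$.
\end{proof}

\section{Discussion}

\subsection{Elimination and parallel rounds}

The algorithm of~\cite{SCKG} saves queries by eliminating unlikely values. When $\Delta$ is small enough compared with the other gaps, it needs about $p_1/\Delta^2$ queries, up to logarithmic factors. By~\eqref{eq:x}, $c^J\Psi$ is bounded below by an absolute constant. So for $p_2\ge p_1/2$, any load $d\le1/(8p_1)$ already forces $\Omega(\Delta^{-2}\log(1/\delta))$ queries, and the saving of a factor $p_1$ is lost. The load in Theorem~\ref{thm:large} is therefore of the best possible order.

An algorithm that runs in $d$ rounds of disjoint comparisons, as in~\cite{DGJ}, has load $d$. Corollary~\ref{cor:flat} thus shows that finding the mode with polynomially many comparisons can require $k^{1-o(1)}$ such rounds, however many samples and processors are available.

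\subsection{Remaining gaps}

We have not determined the constant in the $O(L)$ term of Corollary~\ref{cor:flat}. For general distributions, our bounds at high confidence differ by $C^J\min\{J!,1/(dp_1)\}$, and by a further factor of order $\log(p_1/p_2)$ when $p_2<p_1/2$. The additive term $k^5$ in Theorem~\ref{thm:ub} has not been optimized. Load $d=2$ needs a separate analysis, because uniting bins then never increases the number of free slots.

\appendix

\section{Concentration result}\label{app:conc}

We use three facts from~\cite{JP}. Independent variables are negatively associated, and so are the coordinates of a uniformly permuted vector. Nondecreasing functions of disjoint sets of negatively associated variables are negatively associated. Negatively associated variables $Y_i$ satisfy $\E\prod_ie^{tY_i}\le\prod_i\E e^{tY_i}$ for every real $t$.

\begin{lemma}\label{lem:conc}
If $Z$ is a sum of negatively associated indicators and $\mu=\E Z$, then for every $\lambda>0$ we have $\Prob[\,|\sqrt Z-\sqrt\mu|>\sqrt\lambda\,]\le2e^{-\lambda}$.
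\end{lemma}

\begin{proof}
The case $\mu=0$ is trivial. Otherwise $\E e^{tZ}\le\exp(\mu(e^t-1))$. Optimizing over $t$ bounds the tail beyond $z$, on either side of $\mu$, by $\exp(-(z\log(z/\mu)-z+\mu))$. Finally, $z\log(z/\mu)=-2z\log\sqrt{\mu/z}\ge2z-2\sqrt{z\mu}$, so $z\log(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:census}}\label{app:census}

In stage $0$, split the bins into blocks of $h$, the last possibly shorter, and compare all pairs within each block. This sorts each block into \emph{clusters} of equal bins. In stage $t\ge1$, join the blocks in consecutive pairs, carrying over an unpaired last block. Compare every cluster of one block with every cluster of the other, and unite the equal ones. Then discard all clusters with fewer than $(3/2)^t$ bins. Continue until one block is left. Finally, compare each remaining cluster of at least $n/h$ bins with every input bin outside it, spreading these comparisons evenly over its members.

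Each stage $t\ge1$ that is carried out has $n/(h2^t)>1/2$, so it produces $\lceil n/(h2^t)\rceil\le2n/(h2^t)$ blocks. A block has at most one cluster of each value. Hence each value loses fewer than $\sum_{t\ge1}(3/2)^t\cdot2n/(h2^t)=6n/h$ bins in total. A value held by at least $7n/h$ bins therefore ends with a cluster of at least $n/h$ bins, and the final step finds its exact class. We report the classes found that have at least $7n/h$ bins.

After stage $t$, a block has at most $h(4/3)^t$ clusters. A cluster of $b\ge(3/2)^t$ bins therefore takes part in at most $h(4/3)^t\le bh(8/9)^t$ comparisons in stage $t+1$. Reserve $10h$ slots of each bin for the stages, and let a cluster draw on the reserves of all its members. These suffice because $1+\sum_{t\ge0}(8/9)^t=10$. The final step involves at most $h$ clusters. So in that step each bin is tested at most $h$ times and represents its own cluster at most $h$ times. The total is at most $12h$ slots per bin. \qed

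\section{Details in proofs of Theorems~\ref{thm:true} and~\ref{thm:ub}}\label{app:ub}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Mark the bins of the given value. The count in question is the number of groups with at least two marked bins, so negative association follows from Appendix~\ref{app:conc}. If $n<m$, then $\mu\equiv0$ and (i) is trivial. This case does not occur in (ii), where $n\ge a\ge4$ and $m\le2+n/16$. So let $n\ge m$.

Suppose that $t$ bins are marked and we mark one more. A given group newly acquires two marked bins exactly when it contains the new one and exactly one old one. Hence
\[
\mu(a)=\gamma\sum_{t=1}^{a-1}t\,w(t),\qquad\gamma=\Big\lfloor\frac nm\Big\rfloor\frac{m(m-1)}{n(n-1)},\qquad w(t)=\binom{n-1-t}{m-2}\Big/\binom{n-2}{m-2}.
\]
Here $w(t)$ is the probability that a random $(m-2)$-subset of $n-2$ objects avoids $t-1$ given ones. It is nonincreasing in $t$, and a union bound gives $1-(m-2)a/n\le w(t)\le1$ for $t<a$. In particular $\mu$ is nondecreasing, and for $a\ge2$,
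\begin{equation}\label{eq:ratio}
\mu(b)\ge\tau\mu(a),\qquad\text{where }\tau=\binom b2\Big/\binom a2 .
\end{equation}

For (i), note that $\mu(a)\le a/2$, which settles the case $b=0$. For $1\le b<a$ we have $\sqrt\tau\ge(b-1)/(a-1)$, so
\[
\sqrt{\mu(a)}-\sqrt{\mu(b)}\le\sqrt{\frac a2}\,\frac{a-b}{a-1}\le\frac{\sqrt2\,a}{a-1}(\sqrt a-\sqrt b)\le3(\sqrt a-\sqrt b).
\]

For (ii), we have $\gamma\ge(m-1)/(2n)$, $w(t)\ge3/4$ for $t<a$, and $\binom a2\ge a^2/3$. This gives the bound on $\mu(a)$. Next, $y^2-1/a\le\tau\le y^2$, so~\eqref{eq:ratio} gives the lower bound on the ratio. Finally, $\mu(b)\le\gamma\binom a2\tau$ and $\mu(a)-\mu(b)\ge(1-\phi)\gamma\binom a2(1-\tau)$, so
\[
\frac{\mu(b)}{\mu(a)}\le\frac\tau{1-\phi+\phi\tau}.
\]
The right side is at most $(1+2\phi)y^2$. By the weighted AM--GM inequality, it is also at most $\tau^{1-\phi}\le\sqrt\tau\le y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eff}]
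Put
\[
T=400\cdot25^\ell(\lambda_r\epsilon^{-2}+\lambda_*k^2),\qquad\zeta=\sqrt{\lambda_*/T},\qquad\xi=10\zeta .
\]
Since $g_j\ge1$ for $j<\ell$, condition~\eqref{eq:enough} implies $r>\ell$. So the trial exists and $\lambda_r\ge\lambda_*$. We then have
\[
n_0p_1\ge2T\prod_{j<\ell}g_j,\qquad5^\ell\xi\le\tfrac12\min\{\epsilon,1/k\}.
\]
By~\eqref{eq:good}, the event $\mathcal E(\lambda_*)$ has probability at least $3/4$. We show that the trial stops on this event.

We use the following observation at each level. Suppose that $|\sqrt{a_i}-\sqrt{\nu_i}|\le\sqrt{\lambda_*}$ and $\nu_i\le\nu_1$ for all $i$, and that $\nu_1\ge T$. Then $|\sqrt{a_i/a_1}-\sqrt{\nu_i/\nu_1}|\le2\zeta/(1-\zeta)\le3\zeta$, and so
\begin{equation}\label{eq:obs}
a_1\ge\nu_1/2,\qquad|a_i/a_1-\nu_i/\nu_1|\le9\zeta .
\end{equation}

Let $y_{j,i}=a_{j,i}/a_{j,1}$ and $z_{j,i}=(p_i/p_1)^{2^j}$. Let $\kappa_0=1$, and $\kappa_j=\exp(j2^{j-\ell}/(2\ell))<2$ for $1\le j\le\ell$. We prove by induction on $j\le\ell$ that, for all $i$,
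\begin{gather}
a_{j,1}\ge T\prod_{j\le t<\ell}g_t,\qquad y_{j,i}\le\frac{p_i}{p_1}+5^j\xi,\label{eq:ind1}\\
z_{j,i}-5^j\xi\le y_{j,i}\le\kappa_jz_{j,i}+5^j\xi.\label{eq:ind2}
\end{gather}
For $j=0$ this follows from~\eqref{eq:obs} with $\nu_i=n_0p_i$. At any level, \eqref{eq:ind1} gives $y_{j,i}\le1-\epsilon/2$ for $i\ne1$, and summing~\eqref{eq:ind2} over $i$ gives
\begin{equation}\label{eq:total}
\tfrac12N(2^j)\le\frac{n_j}{a_{j,1}}\le3N(2^j).
\end{equation}

Assume the claims for some $j<\ell$. By~\eqref{eq:x} and the choice of $\ell$, we have $x_j>2^{\ell-13-j}$. So
\[
\phi_j:=\frac{(m_j-2)a_{j,1}}{n_j}\le\frac{2\eta}{\ell x_j}\le\frac{2^{j+1-\ell}}{4\ell}\le\frac14,\qquad\text{and hence}\qquad(1+2\phi_j)\kappa_j^2\le\kappa_{j+1}.
\]
Lemma~\ref{lem:level}(ii) therefore applies with $a=a_{j,1}$. Using $m_j-1\ge\eta d2^j/\ell$ and~\eqref{eq:total}, it gives $\mu_j(a_{j,1})\ge2a_{j,1}/g_j\ge T$. Now~\eqref{eq:obs}, with $\nu_i=\mu_j(a_{j,i})$ and $1/a_{j,1}\le\zeta$, yields
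\[
a_{j+1,1}\ge\frac{a_{j,1}}{g_j},\qquad y_{j,i}^2-\xi\le y_{j+1,i}\le\min\{y_{j,i},\,(1+2\phi_j)y_{j,i}^2\}+\xi .
\]
This proves~\eqref{eq:ind1} for $j+1$. Since $y_{j,i}$ and $z_{j,i}$ are at most $1$, \eqref{eq:ind2} gives
\[
z_{j+1,i}-2\cdot5^j\xi\le y_{j,i}^2\le\kappa_j^2z_{j+1,i}+2\cdot5^j\xi ,
\]
and~\eqref{eq:ind2} for $j+1$ follows.

At the last level, $d2^\ell\ge2^{12}N(2^\ell)$, so $h\ge d2^\ell/96\ge42N(2^\ell)$. By~\eqref{eq:total}, $7n_\ell/h\le a_{\ell,1}/2$. The census therefore reports value $1$, and we have $A=a_{\ell,1}\ge T$ and $A'\le(1-\epsilon/2)A$. Thus
\[
\sqrt A-\sqrt{A'}\ge\frac{\epsilon\sqrt T}4\ge5^{\ell+1}\sqrt{\lambda_r},
\]
and the trial stops.
\end{proof}

\end{document}
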